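\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp lower bounds for the value of a noisy signal]{Sharp lower bounds for the value of a noisy price signal under convex impact decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor with exponential utility previews one of the two Brownian motions driving a Bachelier stock price. This motion accounts for a fraction $\gamma^2$ of the variance. Bank and Dolinsky computed the value of such a signal under linear temporary price impact. We compute it under linear impact with any convex, locally integrable kernel decaying to zero, with or without a temporary component, and we show that an integral test decides whether it is finite. For all models passing the test we prove two sharp lower bounds: the noisy signal retains at least the fraction $1-\sqrt{1-\gamma^2}$ of the value of a noiseless one, and periodic probing retains at least half the value of continual probing. The bounds hold for every horizon $T$ if the investor must return to her initial position, and up to an error $o(T)$ if she marks to market. Purely temporary impact is a worst case for both.
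\end{abstract}

\maketitle
\begin{description}
\item[Mathematics Subject Classification (2020)] 91G10, 93E20, 60G51
\item[Keywords] noisy price signals, exponential utility, transient price impact, duality, Dirichlet forms, Brunn--Minkowski inequality
\end{description}

\section{Introduction}

Advance information on prices is rarely exact and rarely kept up to date at all times. What these two defects cost an investor depends on how quickly she can act on what she learns, and hence on the market's liquidity. Since price impact is hard to measure, one would like estimates of these costs that hold for a whole class of impact models.

Bank and Dolinsky \cite{BD}, building on their work with R\'asonyi \cite{BDR}, study both defects in one model. Their investor has exponential utility, faces the temporary impact of Almgren and Chriss \cite{AC}, and sees ahead on a Brownian motion that has correlation $\gamma$ with the stock. Their formula for the signal's value shows that, for long previews, noise reduces this value by the factor $\gamma^2/(1+\sqrt{1-\gamma^2})=1-\sqrt{1-\gamma^2}$. They also compare continual with periodic probing numerically. The present paper determines how large these losses can become under linear impact with an arbitrary convex decay kernel, and how weak such impact can be before the problem degenerates.

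Convex kernels are a standard class in optimal execution; see Gatheral, Schied and Slynko \cite{GSS}. They include power laws and the exponential kernel of Obizhaeva and Wang \cite{OW}. Trading on signals under exponential and power-law decay is treated in \cite{NV} and \cite{FSS}. Abi Jaber and Neuman \cite{AN} allow general kernels and general price processes, for a linear-quadratic criterion with strictly positive temporary impact. Smerlak \cite{Sm} uses Wiener--Hopf factorization to value stationary forecasts of a drift, also for a quadratic criterion, and bounds their value sharply at fixed variance. For previews and exponential utility, the closest results we know are those of \cite{BD,BDR}, where impact is purely temporary.

We find that a nontrivial preview has finite value exactly when $\int d\omega/(1+\psi(\omega))<\infty$, where $\psi(\omega)$ is the cost of letting one's position oscillate at frequency $\omega$. Without temporary impact, every bounded kernel fails this test and every power law $t^{-\beta}$, $0<\beta<1$, passes it. Whenever the test is passed and the investor trades round trips, the factor $1-\sqrt{1-\gamma^2}$ turns out to be a lower bound, for every horizon and every schedule of previews. Under the same assumptions, periodic probing is worth at least half as much as continual probing. Neither constant can be improved. With marking to market, as in \cite{BD}, the bounds hold up to $o(T)$.

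Our proof first reduces the problem to deterministic variational problems. Like \cite{BD,BDR} it uses entropic duality, and the candidate strategy is suggested by Whittle's risk-sensitive certainty equivalence principle \cite{Wh}. For a general kernel we cannot solve the variational problems explicitly. We estimate them instead, using that the trading cost is the Dirichlet form of a symmetric L\'evy process with exponent $\psi$. The integral test is then Kesten's condition \cite{Ke} for this process to hit points. The first bound comes from the Brunn--Minkowski inequality applied to the sublevel sets of $\psi$, and the second from a decomposition of random walks at their records.

Section~\ref{sec:2} sets up the model, Section~\ref{sec:3} states and discusses the results, and Section~\ref{sec:4} contains the proofs.

\section{Problem formulation}\label{sec:2}

Prices and information are as in \cite{BD}. Let $W,W'$ be independent Brownian motions, let $S_0,\mu\in\RR$, $\sigma>0$, $\gamma\in[0,1]$ and $\bg:=\sqrt{1-\gamma^2}$, and put
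\[
S_t=S_0+\mu t+\sigma(\gamma W'_t+\bg W_t),\quad t\in[0,T].
\]
A \emph{schedule} is a deterministic, nondecreasing, right-continuous $\tau:[0,T]\to[0,T]$ with $\tau(t)\ge t$. The investor's information $\cG_t$ is generated by $(S_u)_{u\le t}$, $(W'_u)_{u\le\tau(t)}$ and the null sets. She learns the increment of $W'$ at date $t<T$ at time $\tau^{-1}(t):=\inf\{s:\tau(s)>t\}$. Continual and periodic probing with reach $\Delta>0$ correspond to
\[
\tau^c_\Delta(t):=(t+\Delta)\wedge T,\qquad
\tau^p_\Delta(t):=\big((\lfloor t/\Delta\rfloor+1)\Delta\big)\wedge T.
\]

Price impact is described by a constant $\Lambda\ge0$ and a convex function $G:(0,\infty)\to[0,\infty)$ with $\int_0^1G<\infty$ and $G(\infty)=0$. We exclude the case where both vanish. Trading at the rate $\phi_t$ takes place at the price $S_t+\frac\Lambda2\phi_t+\int_0^tG(t-s)\phi_s\,ds$. With the position $\Phi_t=\Phi_0+\int_0^t\phi_s\,ds$, extended as a constant on either side of $[0,T]$, the profit is
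\[
V^\phi:=\int_0^T\Phi_t\,dS_t-\frac12\cE(\Phi).
\]
Here the integral stands for $\Phi_0(S_T-S_0)+\int_0^T\phi_t(S_T-S_t)\,dt$, and
\begin{equation}\label{eq:cost}
\cE(f):=\Lambda\int f'(t)^2dt+\iint G(|t-s|)f'(s)f'(t)\,ds\,dt.
\end{equation}
The class $\cA$ of admissible strategies consists of the $\cG$-optional $\phi$ with $\int_0^T\phi_t^2dt<\infty$ a.s., subject to one of two conventions:
\begin{itemize}
\item[(M)] \emph{marking to market}: $\Phi_T$ is free;
\item[(R)] \emph{round trips}: $\Phi_T=\Phi_0$.
\end{itemize}
For risk aversion $\alpha>0$, let $\CE(\phi):=-\frac1\alpha\log\E[e^{-\alpha V^\phi}]$. Its supremum $J_0$ over deterministic $\phi\in\cA$ is at most $\mu^2T/(2\alpha\sigma^2)$. The \emph{value of the signal} is
\[
c(\gamma,\tau):=\sup_{\phi\in\cA}\CE(\phi)-J_0.
\]
Superscripts $M$ and $R$ indicate the convention where it matters. The model of \cite{BD} is (M) with $G=0$.

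There is a measure $\nu=G''$ on $(0,\infty)$ with $G(t)=\int(h-t)^+\nu(dh)$ and $\int(h\wedge h^2)\,\nu(dh)<\infty$. We put
\[
\psi(\omega):=\Lambda\omega^2+2\int(1-\cos\omega h)\,\nu(dh)
\]
and consider the condition
\begin{equation}\label{eq:test}
\int_\RR\frac{d\omega}{1+\psi(\omega)}<\infty .
\end{equation}

\section{Main results and their financial-economic discussion}\label{sec:3}

\begin{Theorem}\label{thm:bounds}
Assume \eqref{eq:test}.
\begin{enumerate}
\item[(i)] For every $T$, $\gamma$ and $\tau$,
\[
\big(1-\sqrt{1-\gamma^2}\big)\,c^R(1,\tau)\le c^R(\gamma,\tau)\le\gamma^2c^R(1,\tau).
\]
\item[(ii)] For every $T$, $\gamma$ and $\Delta$,
\[
\tfrac12c^R(\gamma,\tau^c_\Delta)\le c^R(\gamma,\tau^p_\Delta)\le c^R(\gamma,\tau^c_\Delta).
\]
Moreover, $\Delta\mapsto c^R(\gamma,\tau^c_\Delta)$ is subadditive.
\item[(iii)] As $T\to\infty$, we have $0\le c^M(\gamma,\tau)-c^R(\gamma,\tau)=o(T)$, uniformly in $\gamma$ and $\tau$. Thus (i) and (ii) hold for $c^M$ up to $o(T)$.
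\item[(iv)] For the full preview $\tau\equiv T$, under either convention,
\begin{equation}\label{eq:rate}
\lim_{T\to\infty}\frac{c(\gamma,\tau)}T=\frac1{4\pi\alpha}\int_\RR\log\frac{\alpha\sigma^2+\psi(\omega)}{\alpha\sigma^2\bg^2+\psi(\omega)}\,d\omega .
\end{equation}
For $0<\gamma<1$, the ratio $c(\gamma,\tau)/c(1,\tau)$ then tends to $1-\bg$ if and only if $G=0$.
\item[(v)] None of the four constants in (i) and (ii) can be improved, even for $G=0$.
\end{enumerate}
\end{Theorem}

These bounds rest on a solution of the investment problem, which also explains assumption \eqref{eq:test}. Let $\cD_s$ be the space of absolutely continuous $f:\RR\to\RR$ with $f'\in L^2$ that vanish on $(-\infty,s]$ and are constant on $[T,\infty)$. Under (R) this constant must be zero. For $s\le t<T$ put
\begin{equation}\label{eq:k}
k(s,t):=\sup_{0\ne f\in\cD_s}\frac{f(t)^2}{\cE(f)+\alpha\sigma^2\big(\bg^2\int_s^tf^2+\int_t^Tf^2\big)}.
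\end{equation}

\begin{Theorem}\label{thm:value}
Under either convention the following holds.
\begin{enumerate}
\item[(i)] If \eqref{eq:test} holds, then
\begin{equation}\label{eq:value}
c(\gamma,\tau)=\frac{\gamma^2\sigma^2}2\int_0^Tk(\tau^{-1}(t),t)\,dt<\infty .
\end{equation}
The positions of every maximizing sequence converge, uniformly in probability, to the Gaussian process $\hat\Phi$ constructed in Section~\ref{sec:primal}. If $\Lambda>0$, then $\hat\Phi'$ is the unique optimal strategy.
\item[(ii)] If \eqref{eq:test} fails, $\gamma>0$, and $\tau(t)>t$ for some $t$, then $c(\gamma,\tau)=\infty$.
\item[(iii)] Condition \eqref{eq:test} holds if $\Lambda>0$. It also holds if, near zero, $G(t)$ is a positive multiple of $t^{-\beta}$ with $0<\beta<1$ or of $\log^p(1/t)$ with $p>2$. It fails if $\Lambda=0$ and $G(t)=O(\log^2(1/t))$ as $t\downarrow0$.
\end{enumerate}
\end{Theorem}

Let us comment on these results. First, \eqref{eq:value} vanishes for $\tau(t)=t$, so under \eqref{eq:test} the benchmark $J_0$ is also the optimum of an uninformed investor. For $G=0$ and $\rho:=\alpha\sigma^2/\Lambda$, solving the Euler--Lagrange equation on either side of $t$ gives
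\begin{equation}\label{eq:BD}
\frac1{k^M(s,t)}=\Lambda\sqrt\rho\,\Big(\bg\coth\big(\bg\sqrt\rho(t-s)\big)+\tanh\big(\sqrt\rho(T-t)\big)\Big),
\end{equation}
read as a limit if $\bg=0$. This recovers the certainty equivalent of \cite{BD}.

Second, noise costs at least its share of the variance, but the increasing returns to precision observed in \cite{BD} cannot be made any stronger by a convex kernel. A signal with $\gamma=0.7$, for instance, has between $28\%$ and $49\%$ of the round-trip value of a perfect one. Power laws fill this range. For $\Lambda=0$ and $G(t)=\lambda t^{-\beta}$ we have $\psi=\lambda_\beta|\omega|^{1+\beta}$ with $\lambda_\beta=2\lambda\Gamma(1-\beta)\sin(\pi\beta/2)$, and \eqref{eq:rate} equals
\[
\frac{(\alpha\sigma^2/\lambda_\beta)^{1/(1+\beta)}}{2\alpha\sin(\pi/(1+\beta))}\,\big(1-\bg^{2/(1+\beta)}\big).
\]
The last factor moves from $\gamma^2$ to $1-\bg$ as $\beta$ moves from $0$ to $1$.

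Finally, an order book of finite depth and resilience does not restrain the investor, however short and noisy her preview. For $G(t)=\lambda e^{-bt}$ and $\Lambda>0$, \eqref{eq:rate} equals
\[
\frac1{2\alpha}\Big(\sqrt{(b+\sqrt\rho)^2+2\lambda b/\Lambda}-\sqrt{(b+\bg\sqrt\rho)^2+2\lambda b/\Lambda}\Big).
\]
For $\gamma>0$ this is of order $\Lambda^{-1/2}$ as $\Lambda\downarrow0$, just as it is without transient impact.

\section{Proof}\label{sec:4}

Section~\ref{sec:simple} normalizes the parameters and rewrites the cost as a Dirichlet form. Sections~\ref{sec:primal} and~\ref{sec:dual} give matching lower and upper bounds on the certainty equivalent and prove Theorem~\ref{thm:value}. Section~\ref{sec:var} establishes the two key inequalities for the variational problem \eqref{eq:k}. Section~\ref{sec:end} deduces Theorem~\ref{thm:bounds}.

\subsection{Simplification of the setting}\label{sec:simple}

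Replace $(\Phi,S,\Lambda,G)$ by $(\alpha\sigma\Phi,\,S/\sigma,\,\Lambda/(\alpha\sigma^2),\,G/(\alpha\sigma^2))$. The profit in the new model is $\alpha V^\phi$, and \eqref{eq:test} is unaffected. So we assume from now on that $\alpha=\sigma=1$.

For continuous $f$, absolutely continuous if $\Lambda>0$, define
\begin{equation}\label{eq:form}
\cE(f):=\Lambda\|f'\|_2^2+\int\|f(\cdot+h)-f\|_2^2\,\nu(dh),
\end{equation}
and let $\cE(f,g)$ be the associated bilinear form. If $f'\in L^2$ has compact support, then $\|f(\cdot+h)-f\|_2^2=\iint(h-|t-s|)^+f'(s)f'(t)\,ds\,dt$, so \eqref{eq:form} agrees with \eqref{eq:cost}. By Plancherel's theorem, $\cE(f)=\frac1{2\pi}\int\psi\,\omega^{-2}|\widehat{f'}|^2$ for such $f$, and $\cE(f)=\frac1{2\pi}\int\psi|\hat f|^2$ for $f\in L^2$.

\begin{Lemma}\label{lem:form}
Let $\cE(f),\cE(g)<\infty$.
\begin{enumerate}
\item[(a)] Composition with a $1$-Lipschitz map does not increase $\cE(f)$, and $\cE(f\wedge g)+\cE(f\vee g)\le\cE(f)+\cE(g)$.
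\item[(b)] If $\chi:\RR\to[0,1]$ is Lipschitz, there is $C_\chi<\infty$ such that
\[
\sqrt{\cE(\chi f)}\le\sqrt{\cE(f)}+\min\big\{\|f\|_\infty\sqrt{\cE(\chi)},\,C_\chi\|f\|_2\big\}.
\]
\item[(c)] Suppose $f$ vanishes on $(-\infty,s]$ and is constant on $[T,\infty)$. Then $f$ is a limit, uniformly and in $\cE$, of smooth functions that vanish near $(-\infty,s]$ and are constant near $[T,\infty)$, the constant being zero if $f(T)=0$. Likewise, if $f\in L^2$ vanishes at infinity and outside an open interval $O$, it is a limit in $L^2$, uniformly and in $\cE$ of functions in $C_c^\infty(O)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The inequalities in (a) hold for the integrands in \eqref{eq:form}. For (b), write the increment of $\chi f$ as $\chi(x+h)(f(x+h)-f(x))+f(x)(\chi(x+h)-\chi(x))$, treat the derivative similarly, and apply Minkowski's inequality.

For (c), let $\theta_\delta(y):=\int_0^y1_{\{|z|>\delta,\,|z-f(T)|>\delta\}}dz$. Then $\theta_\delta\circ f$ is locally constant where required. The increments and the derivative of $f-\theta_\delta\circ f$ are dominated by those of $f$ and tend to zero a.e.\ as $\delta\downarrow0$, since $f'=0$ a.e.\ on level sets. So $\cE(f-\theta_\delta\circ f)\to0$. Mollification also converges in $\cE$, by dominated convergence in $h$. The last claim follows in the same way, with $0$ in place of $f(T)$.
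\end{proof}

\begin{Lemma}\label{lem:psi}
The function $\sqrt\psi$ is subadditive. If \eqref{eq:test} holds, then $C_0:=\frac1{2\pi}\int(\omega^2\wedge4)/\psi\,d\omega<\infty$ and
\begin{equation}\label{eq:osc}
|f(x)-f(y)|^2\le C_0\,\cE(f),\quad f\in\cD_0,\ |x-y|\le1.
\end{equation}
If \eqref{eq:test} fails, then $k(s,t)=\infty$ whenever $s<t<T$.
\end{Lemma}

\begin{proof}
Subadditivity follows from $\psi(\omega)=\Lambda\omega^2+\int|e^{i\omega h}-1|^2\nu(dh)$ and Minkowski's inequality. In particular, $\sqrt\psi$ is uniformly continuous, so \eqref{eq:test} forces $\psi(\omega)\to\infty$ as $|\omega|\to\infty$. A zero other than the origin would make $\psi$ periodic, so there is none. Also $\psi(\omega)/\omega^2$ is bounded away from zero near the origin. Hence $C_0<\infty$, and \eqref{eq:osc} is the Cauchy--Schwarz inequality applied to $f(x)-f(y)=\frac1{2\pi}\int\widehat{f'}(\omega)(e^{i\omega x}-e^{i\omega y})/(i\omega)\,d\omega$.

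If \eqref{eq:test} fails, then $I_n:=\frac1{2\pi}\int_{-n}^n(1+\psi)^{-1}\to\infty$. The functions
\[
f_n(x):=\frac1{2\pi I_n}\int_{-n}^n\frac{\cos\omega(x-t)}{1+\psi(\omega)}\,d\omega
\]
satisfy $f_n(t)=1$ and $\cE(f_n)+\|f_n\|_2^2=1/I_n$. Multiply them by a cutoff $\chi$ supported in $(s,T)$ with $\chi(t)=1$ and apply Lemma~\ref{lem:form}(b).
\end{proof}

From here on we assume \eqref{eq:test} unless stated otherwise. Let $H_s$ be the space of continuous $f$ with $\cE(f)<\infty$ that satisfy the boundary conditions of $\cD_s$, and let $H:=H_0$. By Lemma~\ref{lem:form}(c), $\cD_s$ is dense in $H_s$ and \eqref{eq:osc} extends to $H$. Therefore
\begin{equation}\label{eq:sup}
\|f\|_\infty^2\le C_0(T+1)^2\cE(f),\quad f\in H.
\end{equation}
With Fatou's lemma it follows that $(H,\cE)$ is a separable Hilbert space. If $\Lambda>0$, then $H=\cD_0$. The family $(H_s)$ is continuous: $\bigcap_{s'<s}H_{s'}=H_s$, and $\bigcup_{s'>s}H_{s'}$ is dense in $H_s$ by Lemma~\ref{lem:form}(c). So the orthogonal projections $\pi_s$ onto $H_s$ are strongly continuous in $s$, and $\pi_T=0$.

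\subsection{Construction of the solution to the primal problem}\label{sec:primal}

For $f,h\in\RR\oplus H$ and $r\in[0,T]$ put
\[
\ip fh_r:=\cE(f,h)+\int_0^Tfh-\gamma^2\int_0^rfh,\qquad
L_r(h):=\mu\int_0^Th+\gamma\int_0^rh\,dW'.
\]
On $H$ the inner products $\ip\cdot\cdot_r$ are uniformly equivalent to $\cE$. By \eqref{eq:sup}, $L$ is a continuous martingale with values in the dual of $\RR\oplus H$.

Let $g_{s,r}\in H_s$ be defined by $\ip{g_{s,r}}h_r=h(r)$ for all $h\in H_s$. It is continuous in $s$ and weakly continuous in $r$. Hence $g_r:=g_{\tau^{-1}(r),r}$ is measurable in $r$. Moreover,
\begin{equation}\label{eq:g}
\ip{g_r}{g_r}_r=g_r(r)=k(\tau^{-1}(r),r)=:k_r\le C_0(T+1)^2.
\end{equation}

We now define the path of positions $F^r$ that the investor plans after seeing $W'$ up to date $r$. Let $F^0\in\Phi_0+H$ maximize $L_0(F)-\frac12\ip FF_0$. This functional is the certainty equivalent of a deterministic strategy, so its maximum is $J_0$. Let $(F^r)_{r\le T}$ solve
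\begin{equation}\label{eq:plan}
dF^r=\gamma g_r\,dB_r,\qquad dB_r:=dW'_r+\gamma\theta_r\,dr,\qquad\theta_r:=F^r(r),
\end{equation}
with $B_0=0$. This is a linear equation in $\RR\oplus H$ with bounded deterministic coefficients. It has a unique continuous solution, which is Gaussian with bounded second moments. We set $\hat\Phi:=F^T$. For $r\ge\tau(t)$ we have $\tau^{-1}(r)\ge t$ and so $g_r(t)=0$. Thus $\hat\Phi_t=F^{\tau(t)}(t)$ is determined by $(W'_u)_{u\le\tau(t)}$.

\begin{Lemma}\label{lem:primal}
The residual $N_r(h):=L_r(h)-\ip{F^r}h_r$ satisfies $N_r(g_r)=0$, and $N_{\tau(s)}(h)=0$ for $h\in H_s$. If $\Lambda>0$, then $\hat\phi:=\hat\Phi'\in\cA$ and
\[
\CE(\hat\phi)=J^*:=J_0+\frac{\gamma^2}2\int_0^Tk_r\,dr.
\]
\end{Lemma}

\begin{proof}
For $h\in H$ we have $N_0(h)=0$ by the choice of $F^0$, and \eqref{eq:plan} gives
\[
dN_u(h)=\gamma\big(h(u)-\ip{g_u}h_u\big)\,dB_u.
\]
The integrand vanishes as long as $h\in H_{\tau^{-1}(u)}$. This is the case for $h=g_r$ and $u\le r$, and also for $h\in H_s$ and $u<\tau(s)$.

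Put $J_r:=L_r(F^r)-\frac12\ip{F^r}{F^r}_r$. By It\^o's formula,
\[
dJ_r=\gamma\theta_r\,dW'_r+\gamma N_r(g_r)\,dB_r+\gamma^2\Big(\tfrac12\theta_r^2+g_r(r)-\tfrac12\ip{g_r}{g_r}_r\Big)dr.
\]
With \eqref{eq:g} we obtain
\[
e^{-J_T}=e^{-J^*}Z,\qquad Z:=\exp\Big(-\gamma\int_0^T\theta\,dW'-\frac{\gamma^2}2\int_0^T\theta^2dr\Big).
\]
Since $\theta$ is Gaussian with bounded moments, $\sup_r\E[e^{\delta\theta_r^2}]<\infty$ for some $\delta>0$. This implies $\E Z=1$; see \cite[Section 6.2]{LS}.

If $\Lambda>0$, then $\hat\Phi-\Phi_0\in\cD_0$, so $\hat\phi\in\cA$. The functional $L_T$ is then given by pathwise integration by parts. Since $\hat\Phi$ is a function of $W'$, integrating out $W$ yields $\E[e^{-V^{\hat\phi}}\,|\,W']=e^{-J_T}$, and the claim follows.
\end{proof}

\subsection{Duality}\label{sec:dual}

The next lemma allows $\Lambda=0$. Define $\QQ\approx\PP$ by
\[
\frac{d\QQ}{d\PP}:=Z\exp\Big(-\bg\int_0^T\hat\Phi\,dW-\frac{\bg^2}2\int_0^T\hat\Phi^2dt\Big).
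\]
Apply Girsanov's theorem to $W'$, and to $W$ conditionally on $W'$. Under $\QQ$, the process $B$ is then a Brownian motion in the filtration of $W'$, and $\tilde W:=W+\bg\int_0^\cdot\hat\Phi\,dt$ is a Brownian motion independent of $W'$. In particular, $(F^r)$ is a square-integrable $\QQ$-martingale, and
\begin{equation}\label{eq:SQ}
dS_t=(\mu-\gamma^2\theta_t-\bg^2\hat\Phi_t)\,dt+\gamma\,dB_t+\bg\,d\tilde W_t.
\end{equation}

\begin{Lemma}\label{lem:dual}
Every $\phi\in\cA$ satisfies $\CE(\phi)\le J^*-\frac12\E_\QQ[\cE(\Phi-\hat\Phi)]$.
\end{Lemma}

\begin{proof}
We may assume $\CE(\phi)>-\infty$. Write $f:=\Phi-\Phi_0$ and $\hat f:=\hat\Phi-\Phi_0$.

\emph{Step 1: the dual value.} The relative entropy of $\QQ$ is $\mathrm{Ent}=\frac12\E_\QQ\int_0^T(\gamma^2\theta^2+\bg^2\hat\Phi^2)\,dt$. We have $\theta_t=F^0(t)+\gamma\int_0^tg_r(t)\,dB_r$ and $\hat\Phi=F^0+\gamma\int_0^Tg_r\,dB_r$. So It\^o's isometry gives
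\[
2\,\mathrm{Ent}+\E_\QQ[\cE(\hat f)]=\ip{F^0}{F^0}_0+\gamma^2\int_0^T\ip{g_r}{g_r}_r\,dr.
\]
From \eqref{eq:SQ} and $N_0(F^0-\Phi_0)=0$ we get
\[
\Phi_0\E_\QQ[S_T-S_0]=\Phi_0\int_0^T(\mu-F^0)=L_0(F^0)-\ip{F^0}{F^0}_0.
\]
Consequently,
\begin{equation}\label{eq:dualvalue}
\Phi_0\E_\QQ[S_T-S_0]+\mathrm{Ent}+\tfrac12\E_\QQ[\cE(\hat f)]=J^*.
\end{equation}

\emph{Step 2: integrability.} Orthonormalize in $H$ a sequence that is dense in $\cD_0$ for the norm $\|h'\|_2$. This gives a basis $(e_n)$ of $H$, and $\sum_ne_n(t)^2$ is bounded by \eqref{eq:sup}. By \eqref{eq:SQ}, the series $\Xi:=\sum_n(\int_0^Te_n\,dS)e_n$ converges in $L^2(\QQ;H)$. Almost surely, $\int_0^Th\,dS=\cE(\Xi,h)$ for all $h\in\cD_0$, because both sides are continuous in $h'\in L^2$. Thus
\[
V^\phi\le\Phi_0(S_T-S_0)+\cE(\Xi)-\tfrac14\cE(f),
\]
an analogue of the market bound of \cite{GR}. The negative part of $V^\phi$ is $\QQ$-integrable, since $\E[e^{-V^\phi}]$ and $\mathrm{Ent}$ are finite. Hence $\E_\QQ[\cE(f)]<\infty$.

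\emph{Step 3: the first-order condition.} Let $Y:=\Xi-\hat f$ and $Y_s:=\E_\QQ[Y\,|\,\cG_s]$. For $h\in\cD_s$,
\begin{align*}
\cE(Y,h)={}&L_{\tau(s)}(h)-\gamma^2\int_{\tau(s)}^Th\theta-\bg^2\int_0^Th\hat\Phi-\cE(\hat\Phi,h)\\
&+\gamma\int_{\tau(s)}^Th\,dB+\bg\int_s^Th\,d\tilde W.
\end{align*}
Condition on $(W'_u)_{u\le\tau(s)}$ and $(\tilde W_u)_{u\le s}$, which generate a $\sigma$-field containing $\cG_s$. By the martingale property of $(F^r)$ the result is $N_{\tau(s)}(h)$, which is zero by Lemma~\ref{lem:primal}. So $\pi_sY_s=0$.

We claim that $\E_\QQ[\cE(Y,f)]=0$. For a partition $(s_i)$ of $[0,T]$, let $P_i:=\pi_{s_{i-1}}-\pi_{s_i}$. The element $P_if$ depends only on $f|_{[0,s_i]}$, so it is $\cG_{s_i}$-measurable. Also $P_iY_{s_{i-1}}=0$. Therefore
\begin{align*}
\big|\E_\QQ[\cE(Y,f)]\big|^2&=\Big|\sum_i\E_\QQ\big[\cE\big(P_i(Y_{s_i}-Y_{s_{i-1}}),P_if\big)\big]\Big|^2\\
&\le\E_\QQ[\cE(f)]\,\sum_i\E_\QQ\big[\cE\big(P_i(Y_{s_i}-Y_{s_{i-1}})\big)\big].
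\end{align*}
View the last sum as a quadratic form in an arbitrary $Y\in L^2(\QQ;H)$. It is at most $\E_\QQ[\cE(Y)]$. For $Y=\xi e$ with $\xi\in L^2(\QQ)$ and $e\in H$, it is at most $\E_\QQ[\xi^2]\max_i\cE(P_ie)$, which tends to zero with the mesh by continuity of $(\pi_s)$. Such elements span a dense subspace. So the sum tends to zero for every $Y$, and the claim follows.

\emph{Step 4: conclusion.} Completing the square gives
\[
V^\phi=\Phi_0(S_T-S_0)+\cE(Y,f)+\tfrac12\cE(\hat f)-\tfrac12\cE(f-\hat f).
\]
By Jensen's inequality $\CE(\phi)\le\E_\QQ[V^\phi]+\mathrm{Ent}$. Now use Step 3 and \eqref{eq:dualvalue}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
For $\Lambda>0$, formula \eqref{eq:value} and uniqueness follow from Lemmas~\ref{lem:primal} and~\ref{lem:dual}. Now let $\Lambda=0$, whether or not \eqref{eq:test} holds. Adding temporary impact $\Lambda'>0$ lowers every profit. As $\Lambda'\downarrow0$, the corresponding $J_0$ and $k$ increase to their values at $\Lambda=0$, being suprema over sets that do not depend on $\Lambda'$. By monotone convergence, $c\ge\frac{\gamma^2}2\int_0^Tk(\tau^{-1}(t),t)\,dt$.

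Under \eqref{eq:test}, Lemma~\ref{lem:dual} gives the reverse inequality. Together with \eqref{eq:sup} it also gives the convergence of maximizing sequences. If \eqref{eq:test} fails and $\tau(t_0)>t_0$, the integrand is infinite on $(t_0,\tau(t_0))$ by Lemma~\ref{lem:psi}. This proves (i) and (ii).

For (iii), note that $\psi(\omega)\ge\Lambda\omega^2+\frac12\omega^2\int_0^{1/\omega}h^2\nu(dh)$ for $\omega>0$. For the two kernels listed, the last term is of order $\omega^{1+\beta}$ and $\omega\log^{p-1}\omega$ respectively, and \eqref{eq:test} follows. Next let $\Lambda=0$ and $G(t)=O(\log^2(1/t))$. For $f'=n1_{[0,1/n]}$ we have $|\widehat{f'}|^2\ge\frac12$ on $[-n,n]$, so
\[
\int_0^n\frac{\psi}{\omega^2}\,d\omega\le2\pi\cE(f)\le4\pi n\int_0^{1/n}G=O(\log^2n).
\]
By the Cauchy--Schwarz inequality,
\[
\frac14\log^2n\le\int_{\sqrt n}^n\frac{1+\psi}{\omega^2}\,d\omega\int_{\sqrt n}^\infty\frac{d\omega}{1+\psi}.
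\]
The last integral thus stays away from zero as $n\to\infty$, and \eqref{eq:test} fails.
\end{proof}

\subsection{Estimating the deterministic variational problems}\label{sec:var}

For $p\in[0,1]$ and $a,b\in(0,\infty]$ let
\[
Q_p(f):=\cE(f)+p\int_{-\infty}^0f^2+\int_0^\infty f^2,\qquad
\kappa_p(a,b):=\sup_{0\ne f\in C_c^\infty(-a,b)}\frac{f(0)^2}{Q_p(f)}.
\]
Put $\kappa_p(0,b):=0$ and $\kappa_p^\infty:=\kappa_p(\infty,\infty)$. The function $\kappa_p$ is nondecreasing and continuous from below in $(a,b)$, and $\kappa_p\uparrow\kappa_0$ as $p\downarrow0$.

By \eqref{eq:test}, the elements of the Hilbert space $\cH:=\{f\in L^2:\int\psi|\hat f|^2<\infty\}$ have integrable Fourier transforms. They are thus continuous and vanish at infinity. By Lemma~\ref{lem:form}(c), the supremum defining $\kappa_p(a,b)$ may be taken over all $f\in\cH$ that vanish outside $(-a,b)$. In particular,
\begin{equation}\label{eq:kR}
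k^R(s,t)=\kappa_{\bg^2}(t-s,T-t).
\end{equation}

We will use a series expansion twice. Let $u_N$ be the inverse Fourier transform of $1/(N+\psi)$. Then $Nu_N$ is a bounded, continuous, even probability density, namely that of a L\'evy process with exponent $\psi$ at an independent exponential time of rate $N$. Let $0<p\le v(x)\le N$ and let $\zeta$ be a probability measure. The maximizer $g$ in
\[
K[v,\zeta]:=\max_{f\in\cH}\Big\{2\int f\,d\zeta-\cE(f)-\int vf^2\Big\}
\]
solves $g=u_N*\zeta+u_N*((N-v)g)$, and $K[v,\zeta]=\int g\,d\zeta$. The equation is a contraction in the supremum norm, with constant $1-p/N$. Hence
\begin{equation}\label{eq:series}
K[v,\zeta]=\sum_{n\ge1}\int\zeta(dx_0)\,\zeta(dx_n)\prod_{j=1}^nu_N(x_j-x_{j-1})\prod_{j=1}^{n-1}(N-v(x_j))\,dx_j.
\end{equation}

The cyclic shift in the next proof is Spitzer's \cite{Sp}. The resulting formula is an analytic form of the uniform law for occupation times of L\'evy bridges \cite{FG,Kn}.

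\begin{Lemma}\label{lem:line}
Let $D(x):=\frac1{2\pi}\int\log(1+x^2/\psi)\,d\omega$. For $0\le p<1$,
\[
(1-p)\,\kappa_p^\infty=D(1)-D(\sqrt p).
\]
\end{Lemma}

\begin{proof}
The function $D$ is finite by the properties of $\psi$ found in Lemma~\ref{lem:psi}. By monotone convergence we may assume $p>0$. Apply \eqref{eq:series} with $N=1$, $\zeta=\delta_0$ and $v=p1_{(-\infty,0)}+1_{[0,\infty)}$, so that $K[v,\zeta]=\kappa_p^\infty$. The $n$th term is $(1-p)^{n-1}$ times the weight of the $n$-step paths from $0$ to $0$ whose intermediate points are all negative.

The weight is invariant under cyclic shifts of the increments. For almost every closed path exactly one of the $n$ shifts has the required sign, namely the one starting at the maximum. The $n$th term is therefore
\[
\frac{(1-p)^{n-1}}n\,u_1^{*n}(0)=\frac{(1-p)^{n-1}}{2\pi n}\int\frac{d\omega}{(1+\psi)^n}.
\]
Summing gives $(1-p)\kappa_p^\infty=\frac1{2\pi}\int\log\frac{1+\psi}{p+\psi}\,d\omega$.
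\end{proof}

\begin{Lemma}\label{lem:BM}
For $0<x<1$ we have $D(x)\le xD(1)$, with equality if and only if $G=0$.
\end{Lemma}

\begin{proof}
For $r>0$, the set $A_r:=\{\sqrt\psi<r\}$ is nonempty, open and bounded. Let $m(r)$ be its Lebesgue measure. Subadditivity of $\sqrt\psi$ gives $A_r+A_{r'}\subset A_{r+r'}$. The one-dimensional Brunn--Minkowski inequality $|A+A'|\ge|A|+|A'|$ thus yields $m(r)\ge m(y)+m(r-y)$ for $0<y<r$. Integrating over $y$ gives $rm(r)\ge2M(r)$, where $M(r):=\int_0^rm$. So $M(r)/r^2$ is nondecreasing.

Let $\ell(r):=2/(r(1+r^2))$. Then $\log(1+y^{-2})=\int_y^\infty\ell$ and $\ell'<0$. Two applications of Tonelli's theorem give
\[
\frac{2\pi D(x)}x=\frac1x\int_0^\infty m(xr)\ell(r)\,dr=\int_0^\infty\frac{M(xr)}{(xr)^2}\,r^2|\ell'(r)|\,dr,
\]
which is nondecreasing in $x$.

If equality holds for some $x<1$, the monotone function $M(r)/r^2$ is invariant under $r\mapsto xr$. It is then constant, and so $m$ is linear. Since $\psi(\omega)/\omega^2\to\Lambda$ as $|\omega|\to\infty$, this forces $\Lambda>0$ and $m(r)=2r/\sqrt\Lambda$. As $\psi\ge\Lambda\omega^2$, it follows that $\psi=\Lambda\omega^2$, that is, $G=0$. Conversely, $D$ is linear if $G=0$.
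\end{proof}

The next lemma shows that noise does the most harm on the whole line.

\begin{Lemma}\label{lem:noise}
For $p\in[0,1]$ and all $a,b$,
\[
(1-p)\,\kappa_p(a,b)\ge(1-\sqrt p)\,\kappa_0(a,b).
\]
\end{Lemma}

\begin{proof}
We may assume $0<p<1$ and $a>0$. Take $f\in C_c^\infty(-a,b)$ and $g\in C_c^\infty(\RR)$ with $f(0)=g(0)=1$, and replace them by their positive parts. This does not increase $Q_0(f)$ or $Q_p(g)$. Now $f\wedge g$ vanishes outside $(-a,b)$. By Lemma~\ref{lem:form}(a) and $0\le f\wedge g\le g$,
\[
Q_p(f\wedge g)+Q_0(f\vee g)\le Q_0(f)+Q_p(g).
\]
Taking infima gives
\[
\frac1{\kappa_p(a,b)}-\frac1{\kappa_0(a,b)}\le\frac1{\kappa_p^\infty}-\frac1{\kappa_0^\infty}.
\]
The right side is nonnegative. Multiplying by $\kappa_0(a,b)\le\kappa_0^\infty$ thus yields $\kappa_0(a,b)/\kappa_p(a,b)\le\kappa_0^\infty/\kappa_p^\infty$. By Lemmas~\ref{lem:line} and~\ref{lem:BM},
\[
\frac{(1-p)\kappa_p(a,b)}{\kappa_0(a,b)}\ge1-\frac{D(\sqrt p)}{D(1)}\ge1-\sqrt p.\qedhere
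\]
\end{proof}

\begin{Lemma}\label{lem:sub}
For $p\in[0,1]$ and $a,a',b\in(0,\infty)$,
\[
\kappa_p(a+a',b)\le\kappa_p(a,b)+\kappa_p(a',b).
\]
\end{Lemma}

\begin{proof}
We may assume $p>0$. Fix $0<\epsilon<a\wedge a'$ and $N>1$, and let $\zeta$ be the uniform density on $[-\epsilon,0]$. For $z>\epsilon$, let $K_N(z):=K[v,\zeta]$, where $v=p$ on $(-z,0]$, $v=1$ on $(0,b)$, and $v=N$ elsewhere.

\emph{Step 1: splitting at the minimum.} Let $q(x)$ equal $q_0:=1-p/N$ for $x\le0$, equal $1-1/N$ for $0<x<b$, and vanish for $x\ge b$. For $y>0$ put
\[
w(y):=\sum_{n\ge0}\int\zeta(x_0)\prod_{j=0}^{n-1}1_{\{x_j>-y\}}\,q(x_j)\,Nu_N(x_{j+1}-x_j)\,dx_j,\qquad x_n:=-y.
\]
Consider a random walk with initial density $\zeta$ and step density $Nu_N$ that survives a visit to $x$ with probability $q(x)$. Then $w(y)$ is the intensity of its record minima at depth $y$, with the starting point counted as a record.

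Give each path $(x_0,\dots,x_n)$, $n\ge0$, in $(-z,\infty)$ the weight
\[
\zeta(x_0)\zeta(x_n)\prod_{j=0}^nq(x_j)\prod_{j=1}^nNu_N(x_j-x_{j-1}).
\]
By \eqref{eq:series}, the total weight is $q_0/\epsilon+q_0^2NK_N(z)$, where the first term comes from $n=0$. Alternatively, split each path at its minimum $-y\in(-z,0)$, which is a.e.\ unique, and reverse the second part. Since $u_N$ is even, the total weight is $q_0\int_0^zw^2$. Thus
\begin{equation}\label{eq:square}
q_0NK_N(z)+\frac1\epsilon=\int_0^zw(y)^2\,dy.
\end{equation}

\emph{Step 2: splitting at an intermediate record.} For the walk without killing, the gaps between successive record depths are i.i.d.\ with some density $l$; see \cite[Chapter XII]{Fe}. Let $U:=\sum_{n\ge0}l^{*n}$ be their renewal measure. For $h>0$, the function
\[
o_h(x):=\int_{[0,h)}l(h+x-r)\,U(dr),\quad x>0,
\]
is the density of the overshoot of this renewal process over $h$. In particular $\int_0^\infty o_h\le1$.

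Let $y>\epsilon$. A path that ends with a record at depth $h+y$ has a last record at some depth $x\le y$. The next gap exceeds $y-x$, so the remaining gaps add up to some $r\in[0,h)$, and the next gap equals $h+y-x-r$. Bound all survival factors from the record at depth $x$ onwards by one. This gives, for a.e.\ $y>\epsilon$,
\[
w(h+y)\le\int_0^yw(x)\,o_h(y-x)\,dx.
\]
By Young's inequality, $\int_\epsilon^{a'}w(h+y)^2dy\le\int_0^{a'}w^2$. Choosing $h=a-\epsilon$ and using \eqref{eq:square}, we find
\begin{equation}\label{eq:KN}
K_N(a+a'-\epsilon)\le K_N(a)+K_N(a')+\frac1{q_0N\epsilon}.
\end{equation}

\emph{Step 3: passage to the limit.} Let $K(z)$ be the maximum of $2\int f\zeta-Q_p(f)$ over the $f\in\cH$ that vanish outside $(-z,b)$. Clearly $K_N(z)\ge K(z)$. As $N\to\infty$, the maximizers for $K_N(z)$ stay bounded in $\cH$ and tend to zero in $L^2$ outside $(-z,b)$. Weak compactness and lower semicontinuity of $Q_p$ give $K_N(z)\to K(z)$. So \eqref{eq:KN} yields $K(a+a'-\epsilon)\le K(a)+K(a')$.

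Finally, $\sqrt{K(z)}$ and $\sqrt{\kappa_p(z,b)}$ are the norms of $\zeta$ and $\delta_0$ as functionals on the same subspace of $(\cH,Q_p)$. They therefore differ by at most $\big(\frac1{2\pi}\int|\hat\zeta-1|^2/(p+\psi)\big)^{1/2}$. This does not depend on $z$ and tends to zero as $\epsilon\downarrow0$. The lemma follows from the continuity of $\kappa_p$ from below.
\end{proof}

\subsection{Derivation of the bounds}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
(i) By \eqref{eq:value} and \eqref{eq:kR},
\begin{equation}\label{eq:cR}
c^R(\gamma,\tau)=\frac{\gamma^2}2\int_0^T\kappa_{\bg^2}\big(t-\tau^{-1}(t),T-t\big)\,dt.
\end{equation}
The lower bound is Lemma~\ref{lem:noise} with $p=\bg^2$. The upper bound follows from $\kappa_p\le\kappa_0$.

(ii) Write $\kappa:=\kappa_{\bg^2}$. The lead time $t-\tau^{-1}(t)$ equals $t\wedge\Delta$ for $\tau^c_\Delta$ and $h(t):=t-\lfloor t/\Delta\rfloor\Delta$ for $\tau^p_\Delta$. The upper bound and the subadditivity follow from \eqref{eq:cR}, monotonicity and Lemma~\ref{lem:sub}.

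For the lower bound, note that the two lead times agree on $[0,\Delta)$. For $t\in(\Delta,T)$, let $t^*:=\lfloor2t/\Delta\rfloor\Delta-t$ be the reflection of $t$ in the preceding multiple of $\Delta/2$. Up to null sets, $t\mapsto t^*$ is a measure-preserving injection into $(0,T)$ with $t^*\le t$ and $h(t)+h(t^*)=\Delta$. By Lemma~\ref{lem:sub} and monotonicity in the second argument,
\[
\kappa(\Delta,T-t)\le\kappa(h(t),T-t)+\kappa(h(t^*),T-t^*).
\]
Integration gives $c^R(\gamma,\tau^c_\Delta)\le2c^R(\gamma,\tau^p_\Delta)$.

(iii) Clearly $k^R\le k^M$. Averaging $f(t)^2\le2C_0\cE(f)+2f(y)^2$ over $y\in[t,(t+1)\wedge T]$ and recalling \eqref{eq:sup}, we get
\[
k^M(s,t)\le\min\Big\{2C_0+\frac2{(T-t)\wedge1},\;C_0(T+1)^2\Big\}.
\]
Fix $L\ge1$. The dates $t>T-L$ contribute $O(L+\log T)$ to \eqref{eq:value}. For $t\le T-L$ we have $k^M(s,t)\le C_1:=2C_0+2$.

In the supremum defining $k^M(s,t)$ we may take $0\le f\le f(t)=1$, by Lemma~\ref{lem:form}(a). Let $\chi$ equal $1$ up to $t$, decrease linearly on $[t,t+L]$, and vanish afterwards. Then $\chi f$ is a round trip, and
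\[
\eta_L^2:=\cE(\chi)\le\frac\Lambda L+\frac2L\int_0^LG\to0\quad\text{as }L\to\infty.
\]
For $s<t$, Lemma~\ref{lem:form}(b) gives $(k^R)^{-1/2}\le(k^M)^{-1/2}+\eta_L$, whence $k^M-k^R\le2C_1^{3/2}\eta_L$. For $s=t$ both quantities vanish. These estimates do not depend on $s$ or $\gamma$. Let $T\to\infty$ and then $L\to\infty$.

(iv) For $\tau\equiv T$, \eqref{eq:cR} gives $c^R/T\to\frac{\gamma^2}2\kappa^\infty_{\bg^2}$. By Lemma~\ref{lem:line} this limit is $\frac12(D(1)-D(\bg))$, which is \eqref{eq:rate}. By (iii), $c^M/T$ has the same limit. The ratio in question tends to $1-D(\bg)/D(1)$, so Lemma~\ref{lem:BM} settles the case of equality.

(v) Let $G=0$. By \eqref{eq:BD} and (iii), as $T\to\infty$,
\[
\frac{c^R(\gamma,\tau^c_\Delta)}T\to r_\gamma(\Delta):=\frac{\gamma^2\sqrt\rho}{2\big(1+\bg\coth(\bg\sqrt\rho\Delta)\big)},\qquad
\frac{c^R(\gamma,\tau^p_\Delta)}T\to\frac1\Delta\int_0^\Delta r_\gamma(h)\,dh.
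\]
As $\Delta\to\infty$ we have $r_\gamma(\Delta)\to(1-\bg)\sqrt\rho/2$. So the lower constant in (i) and the upper constant in (ii) are sharp. As $\Delta\downarrow0$ we have $r_\gamma(\Delta)\sim\gamma^2\rho\Delta/2$. So the upper constant in (i) and the lower constant in (ii) are sharp as well.
\end{proof}

\end{document}
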